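\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pav}{P_{\mathrm{av}}}

\begin{document}
\title{\LARGE A Short Proof of the Regret Bound for Probabilistic Sleeping Bandits in Fast Uplink Grant Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that issues fast uplink grants must choose among devices whose rewards are unknown and whose activity is only predicted. For this task, Ali, Ferdowsi, Saad, Rajatheva, and Haapola proposed an upper confidence bound rule weighted by the predicted activity probabilities. They stated that its regret is at most a logarithmic term plus two linear terms caused by prediction errors. In this paper, a short and self-contained proof of that theorem is given. It rests on one counting lemma, whose only concentration step is Hoeffding's inequality at fixed sample sizes. The final bound of the theorem is obtained with leading constant $4\psi$ in place of $8\psi$, for arbitrary time-varying predictions and every exploration parameter $\psi\geq 1/2$. The original statement needs three repairs: a range for $\psi$, a precise definition of one error coefficient, and a corrected numerator in its intermediate bound. Examples show that none of the three can be omitted.
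\end{abstract}

\begin{IEEEkeywords}
Machine Type Communications, Fast Uplink Grant, Sleeping Multi-armed Bandits, Regret Analysis
\end{IEEEkeywords}

\section{Introduction}
In machine type communications, many machine type devices (MTDs) send short packets, and a scheduling request can cost as much as the packet itself. The fast uplink grant removes the request: the base station (BS) predicts which MTDs have data and schedules them directly \cite{fug}. The BS must then learn which MTDs are worth scheduling, from a candidate set that changes over time and may be wrong.

When the candidate set is exact, this is the sleeping multi-armed bandit (MAB) problem. The authors in \cite{kns} adapt the upper confidence bound (UCB) rule of \cite{auer} to it and prove logarithmic regret. Their proof counts mistakes for each pair of arms, sums by parts, and ends with an inequality on the gaps. In \cite{slivkins}, a bound for the same problem is derived from a general theorem on contextual bandits. Recent work extends the model to matching markets \cite{uba} and to packet scheduling \cite{genalti}.

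For inexact predictions, the authors in \cite{ali} multiply each UCB value by the predicted probability that the MTD is active, a rule later used in \cite{eltanab}. Their main result, \cite[Theorem 1]{ali}, bounds its regret. The argument follows the plan of \cite{kns}, conditions on a confidence event, and splits a mistake into three cases described by six further events. One of these events is not estimated, and the step to the final expression is not argued. We know of no other proof of this theorem.

Shorter arguments are available for a fixed set of arms. The note \cite{krish} gives one for confidence radii tuned to the horizon. The closest to ours are \cite[Ch.~8]{ls} and \cite{honda}, where the means are shifted by a small $\varepsilon$ and each value of a sample counter is charged at most once. We borrow both devices. The critical role of $\psi=1/2$ is also known; see \cite{sae}, which treats $\psi>1/2$ as settled by earlier peeling arguments and studies $\psi<1/2$.

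The main contribution of this paper is to show that those two devices suffice for the whole theorem of \cite{ali}. Every grant that is used advances two counters, the sample count of the scheduled MTD and the clock in the UCB formula. Labeling the slot by these counters turns all exceptional events into statements about the reward sequences alone, so that activity and prediction never enter a tail estimate. The results are as follows:
\begin{itemize}
\item We prove both bounds of \cite[Theorem 1]{ali} from one counting lemma. No conditioning, peeling, summation by parts, or inequality between the two gap sums is needed.
\item We assume nothing about the traffic or the predictor, and we halve the leading constant of the final bound.
\item We make the statement precise, since it is not true verbatim. We restrict to $\psi\geq 1/2$, correct a numerator in the first bound, and define the error coefficient $f(e_1)$. We show that this coefficient is at most linear in the prediction errors.
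\end{itemize}

Section \ref{model} sets out the model and the statement to be proved. Section \ref{analysis} recalls the algorithm and gives the proof. Section \ref{examples} justifies the three repairs, and Section \ref{end} concludes.

\section{System Model and Problem Formulation}\label{model}
\subsection{Rewards and Traffic}
There are $n\geq2$ MTDs, with mean rewards $\mu_1>\dots>\mu_n$. A grant is \emph{used} if the MTD that receives it is active. The $r$-th used grant of MTD $k$ returns the $r$-th term of an i.i.d.\ sequence in $[0,1]$ with mean $\mu_k$. We write $\hat\mu_{k,r}$ for the average of the first $r$ terms. An unused grant returns nothing.

In slot $t$, a predictor supplies a candidate set $\K_t$ and numbers $P_k(t)\in[0,1]$ for $k\in\K_t$. The set $\A_t\subseteq\K_t$ of candidates that are really active is hidden from the BS. These objects may be random, with any dependence on the past. The BS schedules one MTD $x(t)\in\K_t$, or none if $\K_t$ is empty.

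Let $S$ be the number of grants used in $T$ slots, and let $\Pav=\E[S]/T$. This is the role of $\Pav$ in the proof in \cite{ali}. Each MTD also has a nominal activity probability $P_k\in[0,1]$. In \cite{ali} it is the mean of $P_k(t)$, and here it may be any constant. For $i<j$, the nominal gap is
\[
g_{i,j}=|P_i\mu_i-P_j\mu_j|\leq 1 .
\]

\subsection{Problem Formulation}
As in the analysis of \cite[Sec.~III-D]{ali}, regret is measured in mean rewards against the best active candidate:
\[
R(T)=\E\sum_{t=1}^{T}\Big(\max_{k\in\A_t}\mu_k-\one[x(t)\in\A_t]\,\mu_{x(t)}\Big),
\]
where an empty maximum is $0$. The two bounds printed in \cite[Theorem 1]{ali} are
\begin{align}
R(T)&\leq\big(4\psi\ln (T\Pav)+\mathcal{O}(1)+f(e_1)T\big)\sum_{j=2}^{n}\sum_{i=1}^{j-1}\frac{g_{i,i+1}^2}{g_{i,j}^2}+\mu_1f(e_2)T,\label{first}\\
R(T)&\leq\big(8\psi\ln (T\Pav)+\mathcal{O}(1)+f(e_1)T\big)\sum_{j=2}^{n}\frac{1}{g_{j-1,j}^2}+\mu_1f(e_2)T.\label{second}
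\end{align}
Here $\psi>0$ is the exploration parameter, and $f(e_1)$ and $f(e_2)$ are the rates of two kinds of prediction error.

Our goal is the final bound \eqref{second}, together with the correct form of \eqref{first}. The numerator $g_{i,i+1}^2$ makes \eqref{first} false (Section \ref{exA}). The regret decomposition \cite[Eq.~(11)]{ali}, from which \eqref{first} is derived, has $\mu_i-\mu_{i+1}$ in that place. The two relevant sums are therefore
\[
H_1=\sum_{j=2}^{n}\sum_{i=1}^{j-1}\frac{\mu_i-\mu_{i+1}}{g_{i,j}^2},
\qquad
H_2=\sum_{j=2}^{n}\frac{1}{g_{j-1,j}^2}.
\]
A sum with a zero denominator is read as $+\infty$.

\section{Multi-Armed Bandit Algorithm and Its Analysis}\label{analysis}
\subsection{Sleeping Bandit Algorithm}
Let $n'_k$ be the number of grants used by MTD $k$ before the current slot, and let $t'=\sum_k n'_k$. The probabilistic sleeping MAB algorithm of \cite{ali} schedules a candidate with $n'_k=0$ if there is one. Otherwise it schedules
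\begin{equation}\label{rule}
x(t)\in\arg\max_{k\in\K_t}\;P_k(t)\bigg(\hat\mu_{k,n'_k}+\sqrt{\frac{\psi\ln t'}{n'_k}}\bigg),
\end{equation}
with ties broken arbitrarily.

\subsection{Prediction Error}\label{errors}
Two errors are described in words in \cite[Sec.~III-C]{ali}: a poor prediction lets a worse MTD displace the best active one, or it sends the grant to an inactive MTD. We formalize them as follows.
\begin{enumerate}
\item Slot $t$ is of type $e_1$ if $j=x(t)$ is active, the best active candidate is some $k<j$, and
\begin{equation}\label{e1}
P_k(t)\mu_k-P_j(t)\mu_j<\tfrac34\max_{k\leq i<j}g_{i,j}.
\end{equation}
\item Slot $t$ is of type $e_2$ if $x(t)$ is inactive although $\A_t\neq\emptyset$.
\end{enumerate}
We let $f(e_1)T$ and $f(e_2)T$ be the expected numbers of such slots up to time $T$.

If the products $P_i\mu_i$ decrease in $i$, the maximum in \eqref{e1} is $g_{k,j}$. The condition then says that the predictor has erased more than a quarter of the nominal advantage of $k$ over $j$. Condition \eqref{e1} does not involve the reward estimates, so mistakes due to learning alone are not charged to $f(e_1)$. Proposition \ref{prop} below bounds $f(e_1)$ explicitly.

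\subsection{Regret Analysis}
We use Hoeffding's inequality \cite{hoeffding}: for fixed $r\geq1$ and $u\geq0$, each of the events $\hat\mu_{k,r}>\mu_k+u$ and $\hat\mu_{k,r}<\mu_k-u$ has probability at most $e^{-2ru^2}$. For $\psi\geq1/2$ and $0<g\leq1$, put
\[
\sigma(g)=\sum_{s\geq1}s^{-2\psi}e^{-(g/2)\sqrt{\psi\ln s}},\qquad c(g)=33+32n\,\sigma(g).
\]
Both functions decrease in $g$. They are finite, because the integral test with $u=\ln s$ gives
\[
\sigma(g)\leq1+\int_0^\infty e^{-(g/2)\sqrt{\psi u}}\,du=1+\frac{8}{\psi g^2}.
\]
If $\psi>1/2$, then also $\sigma(g)\leq\sum_s s^{-2\psi}<\infty$, whatever $g$ is.

\begin{lemma}\label{lem}
Let $\psi\geq1/2$ and $0<g\leq1$. Let $N_j(g)$ count the slots $t\leq T$ in which MTD $j$ uses a grant although some $k\in\K_t$ has $P_k(t)\mu_k-P_j(t)\mu_j\geq 3g/4$. Then
\[
\E[N_j(g)]\leq\frac{4\psi\ln(1+T\Pav)+c(g)}{g^2}.
\]
\end{lemma}

\begin{proof}
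Put $\varepsilon=g/8$. Label each counted slot by $m=n'_j$ and $s=t'$. The slot increases both counters, so no value of $m$ and no value of $s$ occurs twice.

If $m\geq1$, then $j$ was chosen by \eqref{rule}. Suppose in addition that
\begin{equation}\label{good}
\hat\mu_{j,m}\leq\mu_j+\varepsilon
\qquad\text{and}\qquad
\hat\mu_{i,r}+\sqrt{\psi\ln (s)/r}\geq\mu_i-\varepsilon\quad\text{for all } i \text{ and all } r\geq1.
\end{equation}
Comparing $j$ with $k$ in \eqref{rule} gives
\[
P_k(t)(\mu_k-\varepsilon)\leq P_j(t)\Big(\mu_j+\varepsilon+\sqrt{\psi\ln (s)/m}\Big).
\]
Both probabilities are at most $1$, so $3g/4\leq2\varepsilon+\sqrt{\psi\ln (s)/m}$. Hence $m\leq4\psi\ln(1+S)/g^2$.

Thus every counted slot has $m=0$, or obeys this bound on $m$, or violates \eqref{good}. Since labels do not repeat, on every sample path
\begin{align*}
N_j(g)\leq 1+\frac{4\psi\ln(1+S)}{g^2}&+\sum_{m\geq1}\one\big[\hat\mu_{j,m}>\mu_j+\varepsilon\big]\\
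&+\sum_{i=1}^{n}\sum_{r,s\geq1}\one\Big[\hat\mu_{i,r}<\mu_i-\varepsilon-\sqrt{\psi\ln (s)/r}\Big].
\end{align*}
Take expectations. By concavity, $\E\ln(1+S)\leq\ln(1+T\Pav)$. By Hoeffding's inequality, the two kinds of indicator have means at most $e^{-2m\varepsilon^2}$ and
\[
e^{-2r\left(\varepsilon+\sqrt{\psi\ln (s)/r}\right)^2}\leq e^{-2r\varepsilon^2}\,s^{-2\psi}e^{-(g/2)\sqrt{\psi\ln s}}.
\]
As $\sum_{r\geq1}e^{-2r\varepsilon^2}\leq1/(2\varepsilon^2)=32/g^2$, the two sums contribute at most $32(1+n\sigma(g))/g^2$. Finally, $1\leq1/g^2$.
\end{proof}

The theorem follows by sorting the slots. Let $c$ be the value of $c(g)$ at the smallest nonzero nominal gap. It does not depend on $T$, and for $\psi>1/2$ it is bounded in terms of $n$ and $\psi$ alone.

\begin{theorem}\label{thm}
Let $\psi\geq1/2$, and let $H$ be either $H_1$ or $H_2$, assumed finite. For every $T\geq1$, the probabilistic sleeping MAB algorithm satisfies
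\begin{align}
R(T)&\leq\big(4\psi\ln(1+T\Pav)+c\big)H+(\mu_1-\mu_n)f(e_1)T+\mu_1f(e_2)T\label{main}\\
&\leq\big(4\psi\ln(1+T\Pav)+c+f(e_1)T\big)H+\mu_1f(e_2)T.\label{form}
\end{align}
\end{theorem}

\begin{proof}
A slot of type $e_1$ costs at most $\mu_1-\mu_n$, and a slot of type $e_2$ costs at most $\mu_1$. In any other slot with positive regret, some MTD $j$ uses the grant, the best active candidate is some $k<j$, and \eqref{e1} fails. Such a slot is counted by $N_j(g_{i,j})$ for every $i$ with $k\leq i<j$, and in particular for $i=j-1$. Its regret is
\[
\mu_k-\mu_j=\sum_{i=k}^{j-1}(\mu_i-\mu_{i+1})\leq1 .
\]
The total regret of these slots is therefore at most each of
\[
\sum_{j=2}^{n}\sum_{i=1}^{j-1}(\mu_i-\mu_{i+1})N_j(g_{i,j})
\qquad\text{and}\qquad
\sum_{j=2}^{n}N_j(g_{j-1,j}).
\]
Lemma \ref{lem} turns the first sum into \eqref{main} for $H_1$, and the second into \eqref{main} for $H_2$. Since all gaps are at most $1$, we have $H\geq\mu_1-\mu_n$, which gives \eqref{form}.
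\end{proof}

Once $T\Pav\geq1$, we have $\ln(1+T\Pav)\leq\ln(T\Pav)+\ln2$. So \eqref{form} with $H_2$ is \eqref{second} with $4\psi$ in place of $8\psi$, and \eqref{form} with $H_1$ is the corrected \eqref{first}. Any other fixed positive value of $\Pav$ would change only the $\mathcal{O}(1)$ term.

The proof is now complete. The next statement is not used in it. It confirms the property asked of $f(e_1)$ in \cite{ali}, namely that it vanishes as the predictor becomes accurate. Let $e(t)=1-P_k(t)$ be the prediction error of the best active candidate $k$, with $e(t)=0$ if there is none. Put
\[
\bar e=\frac1T\sum_{t=1}^{T}\E[e(t)],\qquad \eta=\max_i(1-P_i),\qquad \Delta=\min_{i<n}(\mu_i-\mu_{i+1}).
\]

\begin{proposition}\label{prop}
We have $f(e_1)\leq(4\bar e+3\eta)/\Delta$. Moreover, $f(e_1)=0$ in each of the following cases: a) $4e(t)+3\eta\leq\Delta$ in every slot; b) $P_k(t)=P_k$ for all $t$ and $k\in\K_t$, and $P_1\mu_1>\dots>P_n\mu_n$.
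\end{proposition}

\begin{proof}
In a slot of type $e_1$, let $D=\mu_k-\mu_j\geq\Delta$. The left side of \eqref{e1} is at least $D-e(t)$, and each $g_{i,j}$ on the right is at most $D+\eta$. Hence $\Delta\leq D<4e(t)+3\eta$. This proves a), and averaging over slots proves the bound. In case b), the left side of \eqref{e1} equals the maximum on the right, so \eqref{e1} fails.
\end{proof}

With perfect prediction, that is, $\K_t=\A_t$ and all probabilities equal to $1$, both linear terms vanish. For $i<j-1$, the $(i,j)$ term of $H_1$ is then at most $1/g_{i+1,j}-1/g_{i,j}$. Telescoping, as in \cite{matroid}, gives $H_1\leq2\sum_j1/(\mu_{j-1}-\mu_j)$. Theorem \ref{thm} thus also contains a bound of the form proved in \cite{kns}:
\[
R(T)\leq\big(8\psi\ln(1+T)+2c\big)\sum_{j=2}^{n}\frac{1}{\mu_{j-1}-\mu_j}.
\]

\section{Examples}\label{examples}
Each example has two MTDs that are always candidates and always active. Hence $t'=t-1$, $\Pav=1$, and $f(e_2)=0$. The first and third constructions follow \cite{sae}.

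\subsection{The Printed Numerator}\label{exA}
Take perfect prediction and constant rewards with $\mu_1-\mu_2=1/8$. Then \eqref{first} claims that $R(T)\leq4\psi\ln T+\mathcal{O}(1)$. If so, MTD 2 is scheduled $\mathcal{O}(\ln T)$ times. In the last slot up to $T$ in which MTD 1 is scheduled, both $t'$ and $n'_1$ are then $T-\mathcal{O}(\ln T)$. In that slot \eqref{rule} gives $\sqrt{\psi\ln (t')/n'_2}\leq1/8+o(1)$, so $n'_2\geq(64-o(1))\psi\ln T$. Hence $R(T)\geq(8-o(1))\psi\ln T$, a contradiction.

\subsection{The Error Coefficient}
The proof in \cite{ali} identifies $f(e_1)T$ with the number of occurrences of an event called $A_{2,4}$. That event requires the worse MTD $j$ to satisfy
\begin{equation}\label{a24}
P_j(t)\hat\mu_{j,n'_j}>\mu_j-\sqrt{\psi\ln (t')/n'_j}.
\end{equation}
This cannot serve as the definition of $f(e_1)$. Take constant rewards $\mu_1=1$ and $\mu_2=1/2$. Let $P_2(t)=1/2$, and let $P_1(t)$ be $1$ in odd slots and $0$ in even slots. Then $P_1=P_2=1/2$ and $g_{1,2}=1/4$.

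MTD 2 is scheduled in every even slot $t\geq4$. So $R(T)\geq T/4-\mathcal{O}(1)$ and $n'_2\geq t/2-\mathcal{O}(1)$. Condition \eqref{a24} reads $1/4>1/2-o(1)$, which fails for all large $t$. Under this identification, \eqref{second} would bound a linear regret by $\mathcal{O}(\ln T)$. Under the definition of Section \ref{errors}, those even slots are of type $e_1$, as the verbal description in \cite{ali} intends.

\subsection{The Exploration Parameter}
Let $0<\psi<1/2$, with perfect prediction, and fix $a\in(0,1/2)$. MTD 1 has Bernoulli rewards with mean $1/2$, and MTD 2 has constant reward $1/2-a^2$. Put $m=\lceil\psi\ln (T)/(a-a^2)^2\rceil$.

Suppose that $\hat\mu_{1,m}<1/2-a$. Once $n'_1=m$, the index of MTD 1 stays below $\mu_2$ up to time $T$, so the regret is at least $a^2(T-m)$. By Stirling's formula, this event has probability $e^{-md(a)+o(m)}$, where
\[
d(a)=(\tfrac12-a)\ln(1-2a)+(\tfrac12+a)\ln(1+2a)=2a^2+\mathcal{O}(a^4).
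\]
Hence $R(T)\geq T^{1-\psi d(a)/(a-a^2)^2-o(1)}$. The exponent tends to $1-2\psi>0$ as $a\to0$, so for small $a$ no logarithmic bound holds. The range of $\psi$ in Theorem \ref{thm} is therefore the largest possible.

\section{Conclusions}\label{end}
We have given a short proof of the regret bound of Ali \emph{et al.} for the probabilistic sleeping MAB algorithm. Labeling each used grant by its two counters reduces the analysis to Hoeffding's inequality at fixed sample sizes, and both forms of the bound follow from the same lemma. The result holds for arbitrary traffic and predictions and for all $\psi\geq1/2$. We have also shown by examples why the original statement needs each of its three repairs.

\begin{thebibliography}{99}
\bibitem{fug}
S.~Ali, N.~Rajatheva, and W.~Saad, ``Fast uplink grant for machine type communications: Challenges and opportunities,'' arXiv:1801.04953, 2018.

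\bibitem{kns}
R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma, ``Regret bounds for sleeping experts and bandits,'' \emph{Machine Learning}, vol.~80, no.~2--3, pp.~245--272, 2010.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, no.~2--3, pp.~235--256, 2002.

\bibitem{slivkins}
A.~Slivkins, ``Contextual bandits with similarity information,'' arXiv:0907.3986, 2009.

\bibitem{uba}
S.~Uba and Y.~Yamaguchi, ``Regret analysis of sleeping competing bandits,'' arXiv:2603.19700, 2026.

\bibitem{genalti}
G.~Genalti, A.~Azize, and V.~Perchet, ``Online packet scheduling with deadlines and learning,'' arXiv:2606.00835, 2026.

\bibitem{ali}
S.~Ali, A.~Ferdowsi, W.~Saad, N.~Rajatheva, and J.~Haapola, ``Sleeping multi-armed bandit learning for fast uplink grant allocation in machine type communications,'' arXiv:1810.12983, 2018. All statements attributed to this work refer to the 2018 arXiv version.

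\bibitem{eltanab}
M.~El~Tanab and W.~Hamouda, ``Fast grant learning-based approach for machine type communications with NOMA,'' arXiv:2009.00105, 2020.

\bibitem{krish}
V.~Krishnamurthy, ``Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem,'' arXiv:2512.18409, 2025.

\bibitem{ls}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{honda}
J.~Honda, ``A note on KL-UCB+ policy for the stochastic bandit,'' arXiv:1903.07839, 2019.

\bibitem{sae}
A.~Salomon, J.-Y.~Audibert, and I.~El~Alaoui, ``Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem,'' arXiv:1112.3827, 2011.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

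\bibitem{matroid}
B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson, ``Matroid bandits: Fast combinatorial optimization with learning,'' in \emph{Proc. Conference on Uncertainty in Artificial Intelligence}, 2014.
\end{thebibliography}
\end{document}
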